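# Exploiting accumulated i.i.d. disturbances in chance constrained programs: sample sizes polylogarithmic in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint chance constraints over $T$ stages in which each row is driven, through a scalar linear filter, by i.i.d. disturbances of unknown distribution. Known a priori sample sizes for the scenario approach grow linearly in $T$. We show that for filters that accumulate their input, the union bound can be replaced by an inequality that is logarithmic in $T$. No moment, symmetry or continuity assumption is needed. If a random walk exceeds each of $T$ arbitrary thresholds with probability at most $\delta<1/3$, then it exceeds at least one with probability at most $7.5\,\delta(4+\ln(1/\delta)\ln T)$. For $m$ additive random-walk constraints per stage, $K$ scenarios give violation probability $O((m\ln T\ln K+\ln(1/\beta))/K)$ with confidence $1-\beta$, and we determine the worst-case order for every set of rows. For non-negative, non-decreasing impulse responses of regular polynomial growth, including integrator chains, we prove the bound $\delta^{1-o(1)}\ln T$. For additive disturbances entering through two or more integrators and otherwise stable poles, this yields a dichotomy. At small fixed risk, the worst-case sample size is polylogarithmic in $T$ if the impulse response keeps its sign, and linear otherwise.

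**Key words:** chance constrained optimization; scenario approach; risk allocation; maximal inequalities.

## 1 Introduction

Planning problems for inventories, reservoirs and vehicles require constraints to hold jointly, with high probability, over many stages. The scenario approach [4] enforces the constraints on sampled disturbance trajectories. Its main attraction is that the required number of samples does not depend on the disturbance distribution.

This number does depend on the size of the problem. It has been bounded through the number of decision variables [4], the support rank [18], the form of the dependence on the uncertainty [20], and the dimension of the uncertainty [15]. With a new decision and a new disturbance at each of $T$ stages, all these quantities are proportional to $T$. So is the worst-case number of support scenarios, which enters the recent a priori bounds of [10]. Kariotoglou et al. [13] and Frick et al. [9] reduce the computational cost by partitioning the constraint rows and dividing the risk among the parts with the union bound. On multi-stage problems, even the best partition then needs of the order of $T^2$ sampled rows (Proposition 1).

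Two other lines of work avoid the dependence on $T$ in a different sense. Wait-and-judge bounds [5] certify a solution after it has been computed, but do not say beforehand how many samples will suffice. Calibration methods [6, 7] tune one scalar on additional data, and so change the program being solved.

In this work we keep the program and use a structure that these results leave unused: the disturbances are i.i.d. in time and the system accumulates them. We make three contributions.

1) We prove that for a random walk with arbitrary increment distribution, individual risks $\delta$ at $T$ stages imply a joint risk $O(\delta\ln(1/\delta)\ln T)$ (Theorem 1). For additive random-walk constraints, we then determine the worst-case violation probability of the scenario solution up to absolute constants (Theorem 2). It is governed by a monotone submodular *effective rank*, which takes the place of the support rank of [9, 18] and is logarithmic in $T$.

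2) We extend the inequality, at the price of a factor $\delta^{-o(1)}$, to a class of filters that contains all integrator chains (Theorem 3). The disturbance may depend on the decision. In the additive case, with the other parameters fixed, the number of sampled rows falls from quadratic to nearly linear in $T$ (Corollary 1).

3) We show that linear growth of the sample size is unavoidable for stable filters, and for integrating filters whose impulse response changes sign (Proposition 2). This settles which filters with at least two integrators and otherwise stable poles admit polylogarithmic sample sizes (Corollary 2).

The order $\delta\ln(1/\delta)\ln T$ is classical for Gaussian walks [19], and related limit theorems hold under moment conditions [8]. Non-asymptotic time-uniform bounds such as those of [12] rest on exponential supermartingale conditions. The closest results for very general increments that we know of are the laws of the iterated logarithm of Klass [14] and Pruitt [17], which are asymptotic. We borrow geometric time blocks and truncation from this literature. To our knowledge, a finite-horizon comparison of joint and individual risks that is uniform over all increment distributions is new.

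**Notation.** We write $\ln$ for the natural logarithm, $a^+=\max\{a,0\}$, and $\mathrm{kl}(q\|p)$ for the relative entropy between Bernoulli distributions. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. We use the inequalities of Chernoff, Bernstein (in maximal form) and Harris; see, e.g., [3]. Harris' inequality says that two increasing events of independent variables are positively correlated. Throughout, $T\ge3$.

## 2 Multi-stage constraints and the scenario approach

Let $\mathbf w=(w_1,\dots,w_T)$ have i.i.d. components with an arbitrary distribution. There are $m$ constraints per stage, indexed by $\mathcal J=\{1,\dots,m\}\times\{1,\dots,T\}$, of which a non-empty set $\mathcal A\subseteq\mathcal J$ is imposed.

**Problem 1 (Multi-stage chance constrained program).**
$$\min_{(\mathbf x,\mathbf y)\in\mathcal V}\ \mathbf c^\top\mathbf x\qquad\text{s.t.}\qquad\mathbb P\big[f_{j,t}(\mathbf x,\mathbf y,\mathbf w)\le0\ \ \forall(j,t)\in\mathcal A\big]\ge1-\epsilon,$$
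where $\mathcal V\subseteq\mathbb R^n\times\{0,1\}^b$ and
$$f_{j,t}(\mathbf x,\mathbf y,\mathbf w)=g_{j,t}(\mathbf x,\mathbf y)+\sum_{s=1}^th_j(t-s)\,\phi_j(\mathbf x,\mathbf y,w_s).$$

The functions $g_{j,t}$ and $\phi_j$ are real-valued and measurable, and $h_j$ is a scalar impulse response. We call the problem *additive* if no $\phi_j$ depends on $(\mathbf x,\mathbf y)$. Convexity is assumed only where stated. The violation probability of the joint constraint is $V(\mathbf x,\mathbf y)$, and that of row $(j,t)$ is $V_{j,t}(\mathbf x,\mathbf y)$.

### 2.1 Accumulating responses

**Definition 1.** A response $h:\{0,1,\dots\}\to[0,\infty)$ is *accumulating*, with integer parameter $d_0\ge1$ and real parameter $p\ge0$, if $h(d_0)>0$ and
$$h(d)=\max_{d'\le d}h(d'),\qquad h(d+1)\le(1+p/d)\,h(d)\qquad\text{for all }d\ge d_0.$$

Examples are the random walk $h\equiv1$, the lagged integrator $h(d)=1-\lambda^{d+1}$ with $0<\lambda<1$, and the integrator chains $h(d)=\binom{d+q}{q}$. Non-positive responses are covered by changing the signs of $h_j$ and $\phi_j$.

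### 2.2 The scenario approach

The scenario program $\mathbf{SP}[K]$ enforces all rows in $\mathcal A$ on $K$ independent copies of $\mathbf w$. Our lower bounds use the additive *box instance*, in which $g_{j,t}=-x_{j,t}$, the variables are otherwise free, and their sum is minimized. Its scenario solution is the row-wise maximum of the sampled disturbance terms.

We use two known results.

**(F1)** Let $Y^{(1)},\dots,Y^{(K)}$ be independent copies of a random vector $Y\in[-\infty,\infty)^q$. With probability at least $1-\beta$ over these copies,
$$\mathbb P\big[\exists\alpha:\ Y_\alpha>\max_iY^{(i)}_\alpha\big]\le\frac e{e-1}\cdot\frac{q+\ln(1/\beta)}K.$$
This is the theorem of [4] with the explicit bound of [1]. It is applied to a box as in [15], after mapping each coordinate increasingly into $[0,1]$.

**(F2)** Assume, as in [9], that $\mathcal V$ is compact, that $\mathcal V$ and the rows are convex in $\mathbf x$, and that the sampled programs almost surely have a unique solution. Partition the rows into sets $\mathcal P_i$, and enforce each on its own $K_i$ independent samples. Let $\rho(\mathcal P_i)$ be the support rank, that is, the codimension of the largest subspace of $\mathbb R^n$ along which these rows are constant. If
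$$K_i\ge\frac e{e-1}\,\frac1{\epsilon_i}\Big(\ln\frac{2^b}{\beta_i}+\rho(\mathcal P_i)-1\Big),\tag{1}$$
then with confidence $1-\beta_i$ the solution violates $\mathcal P_i$ with probability at most $\epsilon_i$ [9, 18].

### 2.3 The cost of the union bound

In [9], the joint guarantee is obtained from (F2) by requiring $\sum_i\epsilon_i\le\epsilon$, and the partition is then optimized. Suppose that each row depends on a decision of its own stage and on no later one, as for linear constraints on a controlled state. Rows of different stages are then linearly independent, so $\rho(\mathcal P)\ge|\mathcal P|/m$.

**Proposition 1.** *Let $\mathcal A=\mathcal J$ and $\rho(\mathcal P)\ge|\mathcal P|/m$ for all $\mathcal P\subseteq\mathcal J$. Every partition satisfying (1) with $\sum_i\epsilon_i\le\epsilon$ and $\beta_i\le1/e$ has at least $mT^2/\epsilon$ sampled rows.*

**Proof.** By (1) and the Cauchy–Schwarz inequality,
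$$\sum_iK_i|\mathcal P_i|\ge\sum_i\frac{|\mathcal P_i|^2}{m\epsilon_i}\ge\frac{(mT)^2}{m\epsilon}.\qquad\square$$

A better partition therefore cannot reduce the order in $T$. We replace the union bound instead.

## 3 Guarantees logarithmic in the horizon

Let $\omega_1,\omega_2,\dots$ be i.i.d. real random variables, and put
$$S_t=\sum_{s\le t}\omega_s,\qquad\xi_t=\sum_{s\le t}h(t-s)\,\omega_s.$$
Thresholds $\theta_t\in\mathbb R\cup\{\infty\}$ are deterministic and otherwise arbitrary.

### 3.1 Joint risk of a random walk

**Theorem 1.** *Let $0<\delta<1/3$ and $1\le T_0\le T$. If $\mathbb P[S_t>\theta_t]\le\delta$ for $T_0\le t\le T$, then*
$$\mathbb P\big[\exists t\in\{T_0,\dots,T\}:S_t>\theta_t\big]\le7.5\,\delta\Big(4+\ln\frac1{3\delta}\,\ln\frac T{T_0}\Big).$$

The idea is that conditioning on a rare value of $S_t$ says little about any small fraction of the increments. As a result, a walk that crosses a threshold has a good chance of still being extreme somewhat later.

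**Proof.** Put $\Lambda=\ln\frac1{3\delta}$, and let $\tau$ be the first crossing time from $T_0$ on. Fix $t\le T$ and choose $z$ with $\mathbb P[S_t>z]\le3\delta\le\mathbb P[S_t\ge z]$. Let $E=\{S_t\ge z\}$.

For $T_0\le s\le t$ with $\theta_s$ finite, let $B=\{S_t-S_s<z-\theta_s\}$ and $p_{s,t}=\mathbb P[B]$. On $E\cap B$ we have $S_s>\theta_s$, and this last event is independent of $B$. Hence
$$\mathbb P[B\mid E]\le p_{s,t}/3.$$

The law of $(\omega_1,\dots,\omega_t)$ given $E$ is exchangeable and has relative entropy at most $\Lambda$ with respect to the product law. The relative entropy of its marginal on a set of coordinates is a supermodular function of that set. By exchangeability it is a convex function of the number of coordinates, and it vanishes at zero. The marginal on $t-s$ coordinates thus has relative entropy at most $\Lambda(t-s)/t$, which is Han's inequality [11]. Data processing gives
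$$F(p_{s,t})\le\Lambda\,(1-s/t)\le\Lambda\ln(t/s),\qquad F(p):=\mathrm{kl}(p/3\,\|\,p).$$

The function $F$ is convex, non-negative and zero at $0$, hence non-decreasing. Let $G(x)$ be the length of $\{p\in[0,1]:F(p)>x\}$. Then $1-p_{s,t}\ge G(\Lambda\ln(t/s))$. On $\{\tau=s\}\setminus B$ we have $S_t>z$, and $\{\tau=s\}$ is independent of $B$. Therefore
$$\sum_{s=T_0}^t\mathbb P[\tau=s]\,G\big(\Lambda\ln(t/s)\big)\le3\delta.$$

Set $t=\min\{\lfloor e^x\rfloor,T\}$ and integrate over $\ln T_0\le x\le\ln T+4/\Lambda$. For $s\le T$ and $x\ge\ln s$ we have $0\le\ln(t/s)\le x-\ln s$. Since $G$ is non-increasing,
$$\mathbb P[\tau\le T]\cdot\frac1\Lambda\int_0^4G\ \le\ 3\delta\Big(\ln\frac T{T_0}+\frac4\Lambda\Big).$$

Direct integration gives $\int_0^\infty G=\int_0^1F=\frac13+\frac12\ln3-\frac23\ln2>0.42$. From $F(p)\le\ln\frac1{1-p}$ we get $G(x)\le e^{-x}$. Hence $\int_0^4G>0.42-e^{-4}>0.4$, and the claim follows. $\square$

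### 3.2 The effective rank

Theorem 1 concerns fixed thresholds. To obtain the exact order of the sample size, we must also control the random thresholds produced by the scenarios.

**Definition 2 (Effective rank).** Let $\ell\ge2$ be even. Divide the positive integers into *cells* as follows. Each $t\le2\ell$ is a cell. For $i\ge1$, the range $(2^i\ell,2^{i+1}\ell]$ is divided into $\ell$ consecutive cells of length $2^i$. The *effective rank* $\hat\rho_\ell(\mathcal A)$ is the number of pairs $(j,I)$, with $I$ a cell, such that $\mathcal A$ meets $\{j\}\times I$.

As a coverage function, $\hat\rho_\ell$ is monotone submodular. Counting cells gives, for $T\ge\ell$,
$$m\ell\log_2(T/\ell)\le\hat\rho_\ell(\mathcal J)\le m\ell\big(2+\log_2(T/\ell)\big).\tag{2}$$
For $T<\ell$ it equals $mT$.

**Theorem 2.** *Let Problem 1 be additive with $h_j\equiv1$ for all $j$. Let $K\ge2$ and $\ell=2\lceil64\ln K\rceil$.*

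*i) For every disturbance distribution and $\beta\in(0,1)$, with probability at least $1-\beta$, every feasible point of $\mathbf{SP}[K]$ satisfies*
$$V(\mathbf x,\mathbf y)\le211\,\frac{\hat\rho_\ell(\mathcal A)+\ln(1/\beta)}K.$$

*ii) Let the $\phi_j(w_s)$ be independent standard normal variables, and let $\beta\le1/2$. With probability at least $\beta$, the scenario solution of the box instance satisfies*
$$V\ge c\,\min\Big\{1,\ \frac{\hat\rho_\ell(\mathcal A)+\ln(1/\beta)}K\Big\}.$$

In particular, for $\epsilon\le1/2$ it suffices to take
$$K\ge\frac C\epsilon\Big(m\ln T\,\ln\frac{m\ln T}\epsilon+\ln\frac1\beta\Big).\tag{3}$$
This does not involve $n$, $b$ or the set $\mathcal V$.

The proof of i) reduces each cell to one scalar statistic. It starts from the following lemma.

**Lemma 1.** *For every integer $H\ge1$ there are real numbers $\gamma_H,\dots,\gamma_{2H}$ such that*
$$\mathbb P[S_r\ge\gamma_r]\ge\tfrac18\ \text{ for each }r\in\{H,\dots,2H\},\qquad\mathbb P[S_r\le\gamma_r\text{ for all such }r]\ge\tfrac18.$$

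**Proof.** See Appendix A.

Write $S^j_t=\sum_{s\le t}\phi_j(w_s)$. For the analysis, extend all trajectories beyond $T$ by further i.i.d. terms. Let $\alpha=(j,I)$ range over the pairs counted by $\hat\rho:=\hat\rho_\ell(\mathcal A)$.

If $I$ has length $H\ge2$, define the *anchor* $a_\alpha=\max I+H$. For $t\in I$, put $\gamma_\alpha(t)=\gamma_{a_\alpha-t}$, using Lemma 1 for the walk $S^j$. If $I=\{t\}$, put $a_\alpha=t$ and $\gamma_\alpha(t)=0$. In both cases let
$$G_\alpha=\big\{S^j_{a_\alpha}-S^j_t\le\gamma_\alpha(t)\ \ \forall t\in I\big\}.$$
Reading the increments backwards from the anchor shows that $\mathbb P[G_\alpha]\ge1/8$. The statistic of the cell is $Y_\alpha=S^j_{a_\alpha}$ on $G_\alpha$, and $Y_\alpha=-\infty$ otherwise.

**Lemma 2.** *For all numbers $z_\alpha\in[-\infty,\infty)$,*
$$\mathbb P\big[\exists\alpha=(j,I),\,t\in I:\ S^j_t+\gamma_\alpha(t)>z_\alpha\big]\le128\,\mathbb P[\exists\alpha:Y_\alpha>z_\alpha]+8\hat\rho\,e^{-\ell/128}.$$

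**Proof.** Let $W$ be the event on the left, and let $E=\{\exists\alpha:S^j_{a_\alpha}>z_\alpha\}$.

We first argue forwards in time. Split $W$ according to the lexicographically first pair $(t,j)$ that witnesses it. This part of $W$ depends only on $w_1,\dots,w_t$. Independently of these, $S^j_{a_\alpha}-S^j_t\ge\gamma_\alpha(t)$ with probability at least $1/8$, and then $E$ occurs. Thus $\mathbb P[W]\le8\,\mathbb P[E]$.

We next argue backwards. Order the pairs by decreasing anchor, breaking ties in a fixed way. Let $E_\alpha$ be the event that $\alpha$ is the first pair in this order that witnesses $E$. The event $E_\alpha$ involves only sums up to times at least $a_\alpha$. It is therefore invariant under permutations of $w_1,\dots,w_{a_\alpha}$.

Suppose $H\ge2$. Since $a_\alpha>\ell H$, there are $\ell/2$ disjoint blocks of length $2H$ in $\{1,\dots,a_\alpha\}$, the last one ending at $a_\alpha$. The event $G_\alpha$ is a property of the last block. Let $R$ be the fraction of the blocks that have this property. Chernoff's inequality gives $\mathbb P[R<1/16]\le e^{-\ell/128}$. By invariance,
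$$\mathbb P[E_\alpha\cap G_\alpha]=\mathbb E[R\,\mathbf 1_{E_\alpha}]\ge\tfrac1{16}\big(\mathbb P[E_\alpha]-e^{-\ell/128}\big).$$
The resulting inequality is trivial for singleton cells. The events $E_\alpha\cap G_\alpha$ are disjoint, and each implies $Y_\alpha>z_\alpha$. Summing over $\alpha$ gives
$$\mathbb P[E]\le16\,\mathbb P[\exists\alpha:Y_\alpha>z_\alpha]+\hat\rho\,e^{-\ell/128}.\qquad\square$$

**Proof of Theorem 2.** Let $z_\alpha$ be the largest value of $Y_\alpha$ among the $K$ scenarios. Let $(\mathbf x,\mathbf y)$ be feasible for $\mathbf{SP}[K]$, and let $(j,t)\in\mathcal A$ belong to $\alpha$. If $z_\alpha$ is finite, the scenario attaining it lies in $G_\alpha$, so its walk at time $t$ is at least $z_\alpha-\gamma_\alpha(t)$. Hence
$$-g_{j,t}(\mathbf x,\mathbf y)\ge z_\alpha-\gamma_\alpha(t),$$
and this also holds if $z_\alpha=-\infty$.

It follows that $V(\mathbf x,\mathbf y)$ is at most the left side of Lemma 2. We bound the right side by (F1) and by $e^{-\ell/128}\le1/K$. Since $128\,e/(e-1)+8<211$, part i) follows. Part ii) is proved in Appendix A. $\square$

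Appendix A also shows that the order $\delta\ln(1/\delta)\ln T$ in Theorem 1 cannot be improved.

### 3.3 General accumulating responses

For a general response, $\xi_t$ is not a symmetric function of the disturbances, so the arguments above do not apply. The dependence on $T$ nevertheless remains logarithmic.

**Theorem 3.** *Let $h$ be accumulating, let $0<\delta\le e^{-2}$, and put $L=\ln(1/\delta)$. If $\mathbb P[\xi_t>\theta_t]\le\delta$ for all $t\le T$, then*
$$\mathbb P[\exists t\le T:\xi_t>\theta_t]\le\delta\,\exp\big(C\sqrt L\,\ln L\big)\ln T,$$
*where $C$ depends only on $(d_0,p)$.*

**Proof.** See Appendix B.

**Corollary 1.** *Let all $h_j$ be accumulating with parameters $(d_0,p)$, and let $\kappa>0$. There is $c=c(d_0,p,\kappa)>0$ such that the following hold for every disturbance distribution, with*
$$\delta=c\Big(\frac\epsilon{m\ln T}\Big)^{1+\kappa}.$$

*i) Every point with $V_{j,t}\le\delta$ for all $(j,t)\in\mathcal A$ has $V\le\epsilon$.*

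*ii) If the problem is additive and $K\ge\delta^{-1}\ln(mT/\beta)$, then with confidence $1-\beta$ every feasible point of $\mathbf{SP}[K]$ has $V\le\epsilon$.*

*iii) Under the assumptions of (F2), partition the rows into singletons and choose $K_i$ by (1), with $\epsilon_i=\delta$ and $\beta_i=\beta/(mT)$. With confidence $1-\beta$, the solution has $V\le\epsilon$. The problem need not be additive.*

**Proof.** For i), fix the point and apply Theorem 3 to each $j$, with $\omega_s=\phi_j(\mathbf x,\mathbf y,w_s)$. Take $\theta_t=-g_{j,t}(\mathbf x,\mathbf y)$ for $(j,t)\in\mathcal A$, and $\theta_t=\infty$ otherwise. Then use $\delta e^{C\sqrt L\ln L}\le C'\delta^{1/(1+\kappa)}$, where $C'$ depends on $(d_0,p,\kappa)$.

For ii), consider one row, with disturbance term $\xi$. Choose $z$ with $\mathbb P[\xi>z]\le\delta\le\mathbb P[\xi\ge z]$. Except with probability $(1-\delta)^K\le\beta/(mT)$, some scenario has $\xi\ge z$. Every feasible point then has $V_{j,t}\le\delta$. Now apply i).

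Part iii) follows from (F2) and i). $\square$

For fixed $m,\epsilon,\beta$, part ii) uses $O((\ln T)^{2+\kappa})$ scenarios and $O(T(\ln T)^{2+\kappa})$ sampled rows. Part iii) has the same number of rows if $b$ and the support ranks of the single rows are bounded. This should be compared with the $\Omega(T^2)$ rows of Proposition 1.

### 3.4 When linear growth is necessary

**Proposition 2.** *Suppose that $h^+$ or $(-h)^+$ is summable and not identically zero. There is $c=c(h)>0$ with the following property. For every $K$ and all $T\ge1/c$, there is a two-point disturbance distribution for which the box instance with $m=1$ and $\mathcal A=\mathcal J$ has*
$$V\ge c\min\{1,T/K\}$$
*with probability at least $0.8$.*

**Proof.** After a change of signs, $h^+$ is summable and $h(d^*)=\max h>0$ for some $d^*$. Choose $d_1$ with $\sum_{d>d_1}h^+(d)<h(d^*)$. Let $\omega_s=1$ with probability
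$$\pi=\frac1{10(d_1+1)\max\{K,T\}},$$
and $\omega_s=0$ otherwise.

Call stage $t$ *open* if no scenario has a one at any time in $[t-d_1,t]$. At an open stage, the solution has $x_t<h(d^*)$. Each stage is open with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$ at least half of the stages in $(d^*,T]$ are open.

A new trajectory violates an open stage $t$ if its only one occurs at time $t-d^*$. These events are disjoint, so $V\ge\frac12(T-d^*)\pi(1-\pi)^T$. Finally, $(1-\pi)^T\ge0.9$. $\square$

This applies to every non-zero stable filter. Now consider a filter with a pole of multiplicity at least two at $1$ and all other poles in the open unit disc. Its response is $h(d)=Q(d)+O(\lambda^d)$, where $Q$ is a non-constant polynomial and $0<\lambda<1$. For the box instance with $m=1$ and $\mathcal A=\mathcal J$, let $K^\star(T)$ be the least sample size that gives $V\le\epsilon$ with confidence $1-\beta$ for every disturbance distribution.

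**Corollary 2.** *For such a filter, fix $\beta\le1/2$ and a sufficiently small $\epsilon>0$, depending on $h$. If $h$ does not change sign, then $K^\star(T)=O((\ln T)^{2+\kappa})$ for every $\kappa>0$. Otherwise $K^\star(T)=\Theta(T)$.*

**Proof.** We may assume that $Q$ has a positive leading coefficient. Then $h$ is eventually increasing, tends to infinity, and has $h(d+1)/h(d)=1+O(1/d)$. If $h\ge0$, it is accumulating and Corollary 1 applies. Otherwise $(-h)^+$ is non-zero with finite support. Proposition 2 then gives the lower bound, and (F1) the upper bound. $\square$

## 4 Case studies

We apply the results to multi-stage versions of the two applications considered in [9]. The discussion is analytical.

### 4.1 Production planning with cumulative demand

Consider $m$ products with demands $w_{s,j}$ in period $s$. The demand vectors are i.i.d. over time, up to known additive seasonal terms, and may be arbitrarily dependent across products. With initial stock $x_{j,0}$ and production $x_{j,s}$, no shortage occurs if
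$$\sum_{s=1}^tw_{s,j}-\sum_{s=0}^tx_{j,s}\le0\qquad\text{for all }j,t.$$
Capacities and binary set-up decisions are part of $\mathcal V$. The support rank is at least $mT$, whereas the sample size (3) is logarithmic in $T$ up to a factor $\ln\ln T$.

Theorem 1 also gives usable numbers. Take one product and $T=8760$ hourly periods, and suppose each period has shortage probability at most $10^{-4}$. The union bound certifies a joint risk of $0.876$. Using it for the first 60 periods, and Theorem 1 with $T_0=61$ for the rest, certifies a joint risk below $0.04$ for every demand distribution.

### 4.2 Multi-agent formation keeping

Consider agents modelled as double integrators with sampling time $\Delta$, open-loop inputs, and acceleration disturbances that are i.i.d. over time. Any fixed linear function of the positions has the response $h(d)=\Delta^2(d+\frac12)$ to a scalar combination of the disturbances. This response is accumulating with $d_0=p=1$. Linear functions of the velocities have a constant response.

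Corollary 1 therefore covers formation, corridor and speed constraints with $m$ fixed normal directions, imposed at all stages. The offsets may vary with time and may depend on binary assignment variables. For fixed $m,\epsilon,\beta$, it suffices to use $O((\ln T)^{2+\kappa})$ scenarios.

Bounds on the disturbed inputs themselves are not covered, and neither are states under stabilizing feedback. Their responses are summable, so Proposition 2 applies to them.

## 5 Conclusions

When i.i.d. disturbances enter through an accumulating response, the joint risk over $T$ stages exceeds the individual risk level by a factor that is logarithmic in $T$, for every distribution. For additive random walks, the effective rank gives the exact worst-case order of the violation probability. For filters with at least two integrators and otherwise stable poles, the sign pattern of the response decides between polylogarithmic and linear sample sizes.

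The constants in Theorems 2 and 3 are large, so these two results improve on existing numerical sample sizes only for very long horizons. We do not know whether the factor $\exp(C\sqrt L\ln L)$ can be replaced by a power of $L$ for integrator chains. Filters with a single integrator whose response keeps its sign but is not accumulating are not classified here.

## A Auxiliary proofs for random walks

**Proof of Lemma 1.** Let $\mu_r$ be a median of $S_r$, with $\mu_0=0$. Choose $a$ with $\mathbb P[S_H>a]\le\frac14\le\mathbb P[S_H\ge a]$, and put $\gamma_{H+r}=a+\mu_r$ for $0\le r\le H$. By independence, $\mathbb P[S_{H+r}\ge\gamma_{H+r}]\ge\frac14\cdot\frac12$.

Let $a'=\min_{0\le r\le H}(\mu_r+\mu_{H-r})$. Splitting $S_H$ at the minimizer shows that $\mathbb P[S_H\le a']\ge\frac14$. Stopping at the first such $r$, as in the proof of Lévy's maximal inequality, gives
$$\mathbb P[\exists r\in\{0,\dots,H\}:S_r+\mu_{H-r}>a]\le2\,\mathbb P[S_H>a]\le\tfrac12.$$
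Apply this to the increments after time $H$. With probability at least $\frac14\cdot\frac12$, we have both $S_H\le a'$ and $S_{H+r}-S_H\le a-\mu_{H-r}$ for all $r$. Then $S_{H+r}\le a+a'-\mu_{H-r}\le\gamma_{H+r}$ for all $r$. $\square$

**Lemma 3.** *Let $S^1,\dots,S^m$ be independent standard Gaussian walks. Let $\delta\le1/10$, $L=\ln(1/\delta)$, and let $\ell\le128L$ be even. If $u$ is the upper $\delta$-quantile of the standard normal law, then for every $\mathcal B\subseteq\mathcal J$,*
$$\mathbb P[\exists(j,t)\in\mathcal B:S^j_t>u\sqrt t]\ge c\min\{1,\hat\rho_\ell(\mathcal B)\,\delta\}.$$

**Proof.** For each $j$, keep every second cell met by $\mathcal B$, starting with the first, and select one row of $\mathcal B$ in it. This gives $q\ge\hat\rho_\ell(\mathcal B)/2$ events of probability $\delta$.

Consecutive selected stages of one walk are separated by a full cell, so their ratio is at least $1+1/(2\ell)$. Selected variables of one walk that are $i$ places apart therefore have correlation at most $e^{-x}$, where $x=i/(5\ell)$.

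By Gaussian hypercontractivity [16], two events of probability $\delta$, determined by standard normal variables with correlation $r\ge0$, have joint probability at most $\delta^{2/(1+r)}$. The conditional probability of one selected event given the other is thus at most $\exp(-L\tanh(x/2))$. We sum this over $i$ in three ranges.

- For $x\le1$, the terms are at most $e^{-0.4Lx}$. Their sum is bounded because $\ell\le128L$.
- For $1<x\le1+\ln L$, there are $O(L\ln L)$ terms, each at most $e^{-0.4L}$.
- For larger $x$, we use $\tanh(x/2)\ge1-2e^{-x}$. Each term is at most $3\delta$.

Events of different walks are independent. So the number $Z$ of selected events that occur has $\mathbb EZ=q\delta$ and $\mathbb EZ^2\le Cq\delta(1+q\delta)$. The claim follows from $\mathbb P[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. $\square$

For $m=1$, $\ell=2\lceil L\rceil$ and $T\ge\ell^2$, Lemma 3 and (2) give a joint risk of at least $c\min\{1,\delta L\ln T\}$. This matches Theorem 1.

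**Proof of Theorem 2 ii).** Put $\delta=1/(10K)$, so that $\ell\le128L$. Select one row of $\mathcal A$ for each pair counted by $\hat\rho=\hat\rho_\ell(\mathcal A)$. For each selected row, the scenario maximum is at most $u\sqrt t$ with probability at least $0.9$. With probability at least $0.8$, this holds for at least half of the selected rows. Applying Lemma 3 to those rows and a new trajectory gives $V\ge c\min\{1,\hat\rho/K\}$.

A single row has violation probability at least $1-\beta^{1/K}\ge\frac12\min\{1,\ln(1/\beta)/K\}$ with probability $\beta$. Use the first bound if $\hat\rho\ge\ln(1/\beta)$, and the second otherwise. $\square$

## B Extension to accumulating responses

We prove Theorem 3. Constants may depend on $(d_0,p)$. We may assume that $L$ exceeds any given such constant, since otherwise the bound exceeds one for a suitable $C$.

The proof splits each disturbance into a bounded part and two excesses. The bounded part changes little over a short interval, and negative excesses can be removed at a small cost in probability. Positive excesses contribute more as they age, so a shift in time controls them. Only the few that occur too early to be shifted need separate treatment.

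### B.1 Reduction to a short interval

Put $k=\lceil\sqrt L\rceil$ and $M=L^4$. The stages $t\le32^k$ contribute at most $32^k\delta$. The others lie in at most $\log_2T$ ranges $(N,2N]$, where $N\ge32^k$ is a power of two. Fix one range and put
$$H=N/16^k,\qquad R=N/4^k.$$
Then $H\ge2^k\ge\max\{k,d_0\}$, and $M/4^k$ is as small as we wish. The range consists of $16^k$ intervals of $H$ stages. It suffices to prove, for each such interval $I$,
$$\mathbb P[\exists t\in I:\xi_t>\theta_t]\le\delta\,e^{Ck\ln L}.\tag{4}$$
Here $\theta_t=\infty$ for $t>T$, and we may assume that some $\theta_t$ with $t\in I$ is finite.

Scale $h$ and the thresholds so that $h(2N)=1$, and put $h(-1)=0$. Definition 1 gives
$$h(d)\le h(d')\le h(d)\,e^{p(d'-d)/d}\quad(d_0\le d\le d'),\qquad\sum_{d=0}^{2N}|h(d)-h(d-1)|\le d_0+1.\tag{5}$$
In particular, $h\ge c$ on $[N/4,2N]$.

Write $\omega_s=v(U_s)$, where the $U_s$ are independent and uniform on $(0,1)$, and $v$ is non-increasing. Put $v_+=v(M/N)$ and $v_-=v(1-M/N)$. Decompose
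$$\omega_s=X_s+P_s-Q_s,\qquad P_s=(\omega_s-v_+)^+,\qquad Q_s=(v_--\omega_s)^+,$$
so that $X_s$ is $\omega_s$ clipped to $[v_-,v_+]$. Let $\xi^X$ and $\xi^P$ denote the responses to $X$ and $P$.

Subtracting a constant from $\omega_s$ only shifts the thresholds, so we may assume $\mathbb EX_s=0$. Let $\sigma^2=\mathbb EX_s^2$ and $\Gamma=v_+-v_-$. Each of the values $v_\pm$ is taken by $X_s$ with probability at least $M/N$. Hence $\sigma^2\ge M\Gamma^2/(2N)$, that is,
$$|X_s|\le\Gamma\le\sigma\sqrt{2N}/L^2.\tag{6}$$
Finally, put $D=8(d_0+1)\,\sigma\sqrt N/L$.

### B.2 The bounded part

**Lemma 4.** *There is an event $\mathcal O$ with $\mathbb P[\mathcal O]\ge1-\delta$ on which*
$$|\xi^X_t-\xi^X_{t'}|\le D\qquad\text{and}\qquad\Big|\sum_{s\le a}h(t-s)X_s\Big|\le D$$
*for all $t,t'\le2N$ with $|t-t'|\le4H$ and all $a\le\min\{t,4H\}$.*

**Proof.** The case $\sigma=0$ is trivial. Let $Z_a=\sum_{s\le a}X_s$, with $Z_a=0$ for $a\le0$, and put $y=4\sigma\sqrt N/L$. Bernstein's maximal inequality and (6) give
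$$\mathbb P\Big[\max_{a\le8H}|Z_a|>y\Big]\le2\exp\Big(-\frac{y^2}{16H\sigma^2+\frac23\Gamma y}\Big)\le2\delta^2.$$
Apply this to the at most $16^k$ windows of length $8H$ that start at multiples of $4H$ below $2N$. With probability at least $1-\delta$, we obtain $|Z_a-Z_{a'}|\le2y$ whenever $a,a'\le2N$ and $|a-a'|\le4H$. Both claims now follow from (5) and the identity
$$\sum_{s\le a}h(t-s)X_s=\sum_{d=0}^{2N}\big(h(d)-h(d-1)\big)Z_{\min\{t-d,\,a\}}\qquad(a\le t\le 2N).\qquad\square$$

**Lemma 5.** *For every integer $u\in[3N/4,2N]$ and every real $z$,*
$$\mathbb P[\xi_u>z-3D]\le C\big(\mathbb P[\xi_u>z]+\delta\big).$$

**Proof.** Assume $\sigma>0$, and put $\lambda=1/(\sigma\sqrt{NL})$. By (6), $L\lambda\Gamma\le1$.

For $s\le N/2$, let $\omega'_s$ have density $1+\lambda X_s$ with respect to the law of $\omega_s$. This density is a non-decreasing function of $\omega_s$. We can therefore couple the variables so that $\omega'_s\ge\omega_s$, independently over $s$. For $s>N/2$, put $\omega'_s=\omega_s$. Let $X'$ and $\xi'$ be the corresponding clipped values and response.

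For $s\le N/2$, the differences $X'_s-X_s$ lie in $[0,\Gamma]$ and have mean $\lambda\sigma^2$. Their sum has mean $\frac12\sigma\sqrt{N/L}$, which by (6) is at least $cL^{3/2}\Gamma$. By Chernoff's inequality, the sum is at least half its mean with probability at least $1-\delta$. Moreover, $\omega'_s-\omega_s\ge X'_s-X_s$ and $h(u-s)\ge c$ for these $s$. On that event,
$$\xi'_u-\xi_u\ge c\,\sigma\sqrt{N/L}\ge3D.$$
Hence $\mathbb P[\xi_u>z-3D]\le\mathbb P[\xi'_u>z]+\delta$.

The likelihood ratio $\Pi=\prod_{s\le N/2}(1+\lambda X_s)$ satisfies
$$\mathbb E\,\Pi^L\le\big(\mathbb Ee^{L\lambda X_1}\big)^{N/2}\le\exp\big(NL^2\lambda^2\sigma^2/2\big)=e^{L/2}.$$
With $q=\mathbb P[\xi_u>z]$, Hölder's inequality gives
$$\mathbb P[\xi'_u>z]\le e^{1/2}q^{1-1/L}\le e^{3/2}\max\{q,\delta\}.\qquad\square$$

### B.3 A maximal inequality for a constant threshold

**Lemma 6.** *For every integer $u\in[3N/4,2N]$ and every real $z$,*
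$$\mathbb P\Big[\max_{u-3H\le t\le u-H}\xi_t>z-D\Big]\le CM\big(\mathbb P[\xi_u>z+D]+\delta\big).$$

**Proof.** Put
$$\Theta=\sum_{s\le u-R}h(u-s)Q_s,\qquad\zeta=\xi^X_u+\xi^P_u-\Theta.$$
Since $h\ge0$, the variable $\zeta$ is non-decreasing in every $\omega_s$.

Let $u-3H\le t\le u-H$. For $s\le t$ we have $u-s\ge d_0$, so $h(t-s)\le h(u-s)$. Hence $\xi^P_t\le\xi^P_u$. For $s\le u-R$ we have $t-s\ge R/2$, so (5) gives
$$h(t-s)\ge e^{-6pH/R}h(u-s)\ge\Big(1-\frac1{12M}\Big)h(u-s).$$
Dropping the remaining negative excesses, we obtain on $\mathcal O$
$$\xi_t\le\zeta+D+\frac{\Theta}{12M}.$$

The number of $s\le2N$ with $Q_s>0$ has mean at most $2M$. It is at most $12M$, except with probability $\delta$. In that case $\Theta/(12M)$ is at most the largest term of $\Theta$.

Put $z'=z-2D$, and let $\zeta^{(s)}$ be $\zeta$ with $\omega_s$ replaced by $v_-$. If $s\le u-R$ and $Q_s>0$, then $\zeta^{(s)}=\zeta+h(u-s)Q_s$. So, outside an event of probability $2\delta$, the event in the lemma implies that
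$$\zeta>z',\qquad\text{or}\qquad Q_s>0\ \text{ and }\ \zeta^{(s)}>z'\ \text{ for some }s\le u-R.$$

The variable $\zeta^{(s)}$ is independent of $\omega_s$. Also $\zeta\ge\zeta^{(s)}$ when $Q_s=0$, which has probability at least $1/2$. Therefore
$$\mathbb P[Q_s>0,\ \zeta^{(s)}>z']\le\frac{2M}N\,\mathbb P[\zeta>z'].$$
Summing over $s$, the probability in the lemma is at most $2\delta+(1+4M)\,\mathbb P[\zeta>z']$.

Finally, $\zeta=\xi_u$ on the increasing event that $Q_s=0$ for all $u-R<s\le u$. This event has probability at least $1-RM/N\ge1/2$. Harris' inequality gives $\mathbb P[\zeta>z']\le2\,\mathbb P[\xi_u>z']$. Now apply Lemma 5 with $z+D$ in place of $z$. $\square$

### B.4 The early positive excesses

We round the times and sizes of the early positive excesses in the favourable direction. This is similar in spirit to the counting of maxima of random vectors [2].

**Lemma 7.** *Outside an event of probability at most $3M\delta$, the outcomes of $U_1,\dots,U_{4H}$ can be divided into at most $(CL^2)^k$ classes $\chi$. Each class has deterministic numbers $\psi_t$, $t\in I$, and an event $\mathcal D_\chi$ depending only on $U_1,\dots,U_{2H}$, such that:*

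*i) on $\chi$, $\ \sum_{s\le4H}h(t-s)P_s\le\psi_t$ for all $t\in I$;*

*ii) on $\mathcal D_\chi$, $\ \sum_{s\le2H}h(t-s)(P_s-Q_s)\ge\psi_t$ for all $t\in I$;*

*iii) $\mathbb P[\chi]\le2(8k)^k\,\mathbb P[\mathcal D_\chi]$.*

**Proof.** Call $s\le4H$ *high* if $U_s<M/N$. Only high times can have $P_s>0$. We exclude three events:

- There are more than $k$ high times. This has probability at most $(4M/16^k)^{k+1}\le4^{-k^2}\le\delta$.
- Some $s\le4H$ has $U_s\le\delta/N$. This has probability at most $\delta$.
- Some $s\le\delta N$ is high. This has probability at most $M\delta$.

Otherwise, let $s_1<\dots<s_r$ be the high times, where $0\le r\le k$. The class records $r$ and the integer powers of two $a_i,u_i$ with
$$a_i/2<s_i\le a_i,\qquad u_i<U_{s_i}\le2u_i.$$
Each $a_i$ and each $u_i$ has $O(L)$ possible values, which bounds the number of classes. A union bound over the positions gives $\mathbb P[\chi]\le\prod_ia_iu_i$.

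Put $\bar s_i=\max\{i,a_i/2\}$. Then $\bar s_i\le s_i$ and $\bar s_i\le2H$. Define
$$\psi_t=\sum_{i=1}^rh(t-\bar s_i)\,\big(v(u_i)-v_+\big).$$
For $t\in I$, the weight $h(t-s)$ is non-increasing in $s\le4H$. Since $v$ is non-increasing too, i) follows.

The sets $B_i=\{1\le s\le\bar s_i:s\equiv i\bmod k\}$ are disjoint, and
$$|B_i|\ge\max\{1,\lfloor\bar s_i/k\rfloor\}\ge a_i/(4k).$$
Let $\mathcal D_\chi$ be the event that each $B_i$ contains a time $s$ with $U_s\le u_i$, and that $Q_s=0$ for all $s\le2H$. Then ii) holds.

Since $|B_i|u_i\le2HM/N\le1$, the requirement on $B_i$ has probability at least $|B_i|u_i/2\ge a_iu_i/(8k)$. These requirements are independent. The requirement on $Q$ has probability at least $1/2$. All of them are decreasing events in the $U_s$, so Harris' inequality gives iii). $\square$

### B.5 Proof of Theorem 3

It remains to prove (4). Fix a class $\chi$. Let $t^*\in I$ minimize $\theta_t-\psi_t$, and put
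$$z=\theta_{t^*}-\psi_{t^*},\qquad u=t^*-2H,\qquad q_\chi=\mathbb P[\xi_u>z+D].$$
Then $3N/4\le u\le2N$. For an integer $a$, let $\xi^{[a]}$ be the response to the shifted sequence $\omega_{a+1},\omega_{a+2},\dots$. It has the same law as $\xi$ and is independent of $U_1,\dots,U_a$.

On $\chi\cap\mathcal O$, Lemmas 4 and 7 give
$$\xi_t\le\psi_t+D+\xi^{[4H]}_{t-4H}\qquad(t\in I).$$
A crossing at $t$ thus implies $\xi^{[4H]}_{t-4H}>z-D$, where $u-3H\le t-4H\le u-H$. By independence and Lemma 6,
$$\mathbb P\big[\chi\cap\mathcal O\cap\{\exists t\in I:\xi_t>\theta_t\}\big]\le CM\,\mathbb P[\chi]\,(q_\chi+\delta).\tag{7}$$

On $\mathcal D_\chi\cap\mathcal O$, the same two lemmas give
$$\xi_{t^*}\ge\psi_{t^*}-D+\xi^{[2H]}_u.$$
If in addition $\xi^{[2H]}_u>z+D$, then $\xi_{t^*}>\theta_{t^*}$. By independence and the hypothesis at the single stage $t^*$,
$$\mathbb P[\mathcal D_\chi]\,q_\chi\le\mathbb P[\xi_{t^*}>\theta_{t^*}]+\big(1-\mathbb P[\mathcal O]\big)\le2\delta.$$
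Lemma 7 iii) now yields $\mathbb P[\chi]\,q_\chi\le4(8k)^k\delta$.

Sum (7) over all classes and add the excluded events. The crossing probability in $I$ is at most
$$CM\,(CL^2)^k(8k)^k\,\delta\le\delta\,e^{Ck\ln L}.$$
This is (4), and Theorem 3 follows. $\square$
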